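# FedPad: Exactly Optimal Client Sampling and Aggregation under Data Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) servers usually weight each sampled client by its dataset size and rescale the weights to sum to one. Horváth et al. (2022) showed that this cohort-dependent rescaling changes the objective, and they removed it. We ask whether it can instead be used to advantage: which unbiased combination of sampling and aggregation has the least worst-case variance with $b$ clients per round?

We solve this problem exactly whenever $b$ is at most $3/8$ of the effective number of clients, however unequal the dataset sizes are. The optimal aggregation is unique. It adds one common constant to every dataset size and then rescales the weights to sum to one. With a suitable sampling, the resulting method, FedPad, is optimal even among adaptive and nonlinear unbiased estimators. For all remaining populations, the same rule is optimal up to one extra client. The main tool is a sampling with arbitrary prescribed marginals that is exactly pairwise independent and never exceeds its (integer) expected size by more than one.

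## 1 Introduction

*Federated learning* fits one model to data held by $n$ clients. The usual objective is

$$
\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^n w_if_i(x),\qquad f_i=\frac1{|\mathcal D_i|}\sum_{j=1}^{|\mathcal D_i|}f_{ij},\qquad w_i=\frac{|\mathcal D_i|}{|\mathcal D|},\tag{1}
$$

where $\mathcal D_i$ is the dataset of client $i$ and $|\mathcal D|=\sum_i|\mathcal D_i|$. In the cross-device setting the dataset sizes are *imbalanced*, and the server can contact only a *cohort* $\mathcal S$ of at most $b$ clients per round. It must choose both the law of $\mathcal S$ and the weights with which it combines the cohort's updates.

FedAvg (McMahan et al., 2017), as commonly implemented, samples uniformly and uses the *Sum One* weights $w_i/\sum_{j\in\mathcal S}w_j$. Horváth et al. (2022) observed that this combination optimizes the wrong objective, and argued that changing the sampling offers no simple repair. Their method FedShuffle uses the weights $w_i/p_i$, where $p_i=\Pr[i\in\mathcal S]$, and they recommend $p_i=bw_i$. To analyze FedAvg, they also introduced FedShuffleGen, in which the normalization may depend on the whole cohort.

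That freedom is used there to describe a defect. We optimize over it, and ask which sampling and aggregation are best among all those that preserve (1). The optimal aggregation turns out to be

$$
a_i=\frac{w_i+c}{\sum_{j\in\mathcal S}(w_j+c)}\quad(i\in\mathcal S),\qquad\text{where } c>0 \text{ solves }\ \sum_{i=1}^n\frac{w_i}{w_i+c}=b.\tag{2}
$$

This is Sum One after every dataset size has been padded by $c|\mathcal D|$. Table 1 compares it with earlier schemes.

**Table 1.** OC = objective consistent, HC = hard cap $|\mathcal S|\le b$, SO = weights sum to one. The variance constant is defined in (3), and smaller is better.

| Scheme | OC | HC | SO | Variance constant |
|---|---|---|---|---|
| Uniform cohort with Sum One | ✗ | ✓ | ✓ | biased |
| Lahiri–Midzuno–Sen cohort with Sum One | ✓ | ✓ | ✓ | can approach $1$ |
| Independent, $p_i=bw_i$ (FedShuffle) | ✓ | ✗ | ✗ | $\frac1b-\min_iw_i$ (uncentered only) |
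| With replacement, or clustered | ✓ | ✓ | ✓ | at most $\frac1b$ |
| Rao–Hartley–Cochran, $b$ dividing $n$ | ✓ | ✓ | ✓ | $\frac{n-b}{b(n-1)}$ |
| **FedPad (this work)** | ✓ | ✓ | ✓ | $\frac{bc}{b-1+bc}$, **optimal** |

**Contributions.**

- **New algorithm: FedPad.** We give an efficient sampling under which (2) is unbiased and its variance satisfies an exact identity (Section 4 and Theorem 5.1).
- **Exact optimality and uniqueness.** Under a mild condition on the weights, no unbiased estimator that reads $b$ updates has a smaller variance constant, and no other linear aggregation matches it (Theorem 5.1). Without any condition, one extra client beats the lower bound (Theorem 5.2).
- **Pairwise independence under a hard cap.** Every independent sampling of integer expected size $m$ has the same first and second moments as a sampling of size at most $m+1$ (Theorem 4.1).
- **Consequences for training.** We carry the optimal constant into the convergence rate of FedShuffle (Theorem 5.3). We also determine exactly when sampling alone makes unmodified FedAvg consistent (Proposition 4.2).

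## 2 Related Work

**Client sampling and aggregation.** Wang et al. (2020) identified the inconsistency caused by unequal local work. Sampling with replacement in proportion to $w$ (Li et al., 2020) and clustered sampling (Fraboni et al., 2021) are unbiased and respect a hard cap. Horváth and Richtárik (2019) and Chen et al. (2022) optimize independent samplings with inverse-probability weights. Probabilities of the form $w_i/(w_i+c)$ appear for independent coordinate sampling in Safaryan et al. (2021). When the sampling is fixed, reducing the bias of Sum One is a problem of self-normalized importance sampling (Cardoso et al., 2022; Deligiannidis et al., 2024). We choose the sampling and require zero bias.

**Minimax survey sampling.** Sum One is the classical ratio estimator. Lahiri (1951), Midzuno (1952) and Sen (1952) made it unbiased by tilting the law of the sample, an idea we reuse. For equal weights, Bickel and Lehmann (1981) proved that uniform sampling with the sample mean is minimax. For unequal weights, the scheme of Rao, Hartley and Cochran (1962) satisfies an exact variance identity, and Cheng and Li (1983) showed that it is approximately minimax.

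The closest work is that of Stenger and Gabler (1996) and Gabler and Stenger (2000). They derive lower bounds and exactly minimax linear strategies, but their results do not apply far from the symmetric case. The plan of meeting a quadratic lower bound with a ratio-type estimator and a tailored design comes from this line of work. We solve the unbiased problem with no restriction on the ratios $w_i/w_j$. Our lower bound uses a prior, as in Godambe and Joshi (1965), together with the standard fact that adaptivity does not help under a Gaussian prior (Traub et al., 1988).

**Pairwise independence.** The extremal behavior of pairwise independent events is understood for equal probabilities (Benjamini et al., 2012). For unequal probabilities, Ramachandra and Natarajan (2023) give the tight upper bound on the probability of the union. This implies the existence of $A^-$ in Theorem 4.1 with $|A^-|\ge1$ when $m=2$. We are not aware of the general statement in earlier work.

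## 3 Notation and Assumptions

Throughout, $w_i>0$, $\sum_iw_i=1$, and $b<n$ is a positive integer. For client updates $\zeta_1,\dots,\zeta_n\in\mathbb R^d$, put

$$
\bar\zeta=\sum_iw_i\zeta_i,\qquad V(\zeta)=\sum_iw_i\|\zeta_i-\bar\zeta\|^2 .
$$

A *scheme* is a random pair $(\mathcal S,a)$, drawn independently of the updates, with $a\in\mathbb R^n$ supported on $\mathcal S$. It returns $g=\sum_ia_i\zeta_i$. This covers every sampling and aggregation of FedShuffleGen.

An *estimator* is any randomized procedure that reads updates one at a time and returns a measurable function $g$ of what it has read. It may choose the next client from the values seen so far. We again write $\mathcal S$ for the set of clients read.

An estimator is *consistent* if $\mathbb Eg=\bar\zeta$ for all $\zeta$. Its *variance constant* is the least $M$ such that

$$
\mathbb E\|g-\bar\zeta\|^2\le M\,V(\zeta)\qquad\text{for all }\zeta.\tag{3}
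$$

Replacing $V(\zeta)$ by the larger quantity $\sum_iw_i\|\zeta_i\|^2$ defines the *uncentered* constant, which is what Horváth et al. (2022) bound. A scheme with finite $M$ in (3) must have weights that sum to one. Theorem 5.2 shows that this requirement costs very little.

The function $\Phi(t)=\sum_iw_i/(w_i+t)$ decreases from $n$ to $0$, so the padding $c$ in (2) is well defined. We write

$$
\alpha_i=w_i+c,\qquad \alpha(S)=\sum_{i\in S}\alpha_i,\qquad \pi_i=\frac{w_i}{\alpha_i},\qquad n_{\rm eff}=\frac1{\sum_iw_i^2}.
$$

Thus $\sum_i\pi_i=b$.

**Assumption 3.1 (Cohort size).** We have $b\ge2$ and

- **(A1)** $\max_iw_i\le bc$, or $b=2$;
- **(A2)** $\min_{t\in\mathbb R}\sum_i(1-t\alpha_i)^2<b$.

**Lemma 3.2.** *We have $\frac1b-\frac1{n_{\rm eff}}\le c\le\frac1b-\frac1n$, and the upper bound is strict unless all weights are equal. Assumption 3.1 holds if $2\le b\le\frac38n_{\rm eff}$. For equal weights it holds for all $2\le b<n$.*

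The next assumption is used only for the convergence rate.

**Assumption 3.3 (Losses).** Each $f_{ij}$ is $L$-smooth, and $f\ge f^\star$. There are constants $G$, $B\ge1$ and $\sigma_i$ such that, for all $x$,

$$
\sum_iw_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2,\qquad \frac1{|\mathcal D_i|}\sum_j\|\nabla f_{ij}(x)-\nabla f_i(x)\|^2\le\sigma_i^2 .
$$

## 4 The FedPad Algorithm

FedPad keeps the local work of FedShuffle and changes only the server. The lower bound in Appendix C shows what an optimal sampling must look like. Before a tilt by $\alpha(S)^2$, it must select each pair $i\ne j$ with probability proportional to $\pi_i\pi_j$, while always selecting exactly $b$ clients. Independent sampling has the first property, and standard fixed-size designs have the second. The difficulty is to obtain both.

### 4.1 Pairwise Independence under a Hard Cap

Let $p\in[0,1]^n$ have integer sum $m$. The *maximum-entropy sampling* with marginals $p$ is a law on $m$-subsets of $[n]$. It always includes the indices with $p_i=1$ and never those with $p_i=0$. Subject to this, it gives $T$ a probability proportional to $\prod_{i\in T:\,p_i<1}\lambda_i$. Positive $\lambda_i$ that produce the marginals $p$ always exist, and given them a draw takes $O(nm)$ operations (Chen et al., 1994).

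Draw two independent sets $T,T'$ from this law. Let $I=T\cap T'$ and $U=T\triangle T'$, and write $|U|=2k$. With probability $k/(k+1)$, let $J$ be a uniform $(k+1)$-subset of $U$. Otherwise let $J=\emptyset$. Define

$$
A^+=I\cup J,\qquad A^-=I\cup(U\setminus J).\tag{4}
$$

**Theorem 4.1.** *Both $A=A^+$ and $A=A^-$ satisfy*

$$
\Pr[i\in A]=p_i,\qquad \Pr[i,j\in A]=p_ip_j\quad(i\ne j).
$$

*Moreover, $|A^+|\le m+1$ and $m-1\le|A^-|\le2m$ always.*

The cap $m+1$ is best possible unless $p\in\{0,1\}^n$. Indeed, the size of a pairwise independent set has mean $m$ and variance $\sum_ip_i(1-p_i)>0$. Any analysis that uses independent sampling only through its probability matrix applies unchanged to $A^+$.

### 4.2 Sampling and Aggregation

> **Algorithm 1: FedPad**
>
> **Input:** initial model $x^0$, step sizes $\eta_l,\eta_g$, number of epochs $E$, cohort size $b$.
>
> Compute $c$ from (2). For each round $r=0,\dots,R-1$:
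>
> 1. Draw $A=A^-$ from (4), with marginals $\frac{b+1}b\pi_i$ and $m=b+1$.
> 2. Draw a uniform $b$-subset $\mathcal S$ of $A$.
> 3. Accept $\mathcal S$ with probability $\dfrac{|A|(|A|-1)\,\alpha(\mathcal S)^2}{16(b+1)^2}$. Otherwise return to step 1.
> 4. Each $i\in\mathcal S$ starts from $x^r$, runs $E$ reshuffled epochs with step size $\eta_l/|\mathcal D_i|$, and returns its model $y_i$.
> 5. Set $x^{r+1}=x^r+\eta_g\sum_{i\in\mathcal S}\frac{\alpha_i}{\alpha(\mathcal S)}(y_i-x^r)$.
>
> If $b=2$, replace steps 1–3 by drawing $\{i,j\}$ with probability proportional to $\pi_i\pi_j(\alpha_i+\alpha_j)^2$.

The marginals in step 1 are at most one precisely when $\max_iw_i\le bc$. Steps 1–3 contact no client and take at most 32 trials in expectation. As with importance sampling, the server needs to know the dataset sizes. The parameters $\lambda_i$ are computed once, and our analysis treats them as exact.

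### 4.3 Extensions: Sum One without Padding

Suppose the aggregation must remain $a_i=w_i/w(\mathcal S)$, where $w(S)=\sum_{i\in S}w_i$. Let $h_i$ be the sum of client $i$'s local step sizes in one round. Horváth et al. (2022, Appendix E) show that the objective being optimized has weights proportional to $h_i\,\mathbb Ea_i$. We say that a sampling *repairs* the method if these weights equal $w$. FedShuffle's step sizes make $h_i$ constant, while unmodified FedAvg has $h_i\propto|\mathcal D_i|$.

**Proposition 4.2.** *A repairing sampling with exactly $b$ clients exists if and only if*

$$
b\le\sum_{j=1}^n\frac{\min_ih_i}{h_j}.
$$

*For any $0<\theta\le\min_i|\mathcal D_i|$, the following sampling repairs unmodified FedAvg. Select one client uniformly, and let every other client $j$ join independently with probability $\theta/|\mathcal D_j|$.*

The case of constant $h_i$ is the result of Lahiri, Midzuno and Sen. Sampling can therefore remove the bias without padding. Section 6 shows that it cannot in general control the variance.

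## 5 Optimality and Convergence Guarantees

Define

$$
M^\star=\frac{bc}{b-1+bc}.
$$

**Theorem 5.1.** *Let $2\le b<n$.*

- **Attainment.** *Under (A1), FedPad selects exactly $b$ clients, is consistent, and satisfies*
$$
\mathbb E\Big\|\sum_{i\in\mathcal S}a_i\zeta_i-\bar\zeta\Big\|^2=M^\star V(\zeta)\qquad\text{for all }\zeta.\tag{5}
$$
- **Optimality.** *Under (A2), every consistent estimator that reads at most $b$ updates has variance constant at least $M^\star$.*
- **Uniqueness.** *Under (A2), every consistent scheme with $|\mathcal S|\le b$ and variance constant $M^\star$ almost surely selects exactly $b$ clients and uses the weights (2). Unless all $w_i$ are equal, no such scheme has the form $a_i=w_i/p_i$.*

*All three statements hold whenever $2\le b\le\frac38n_{\rm eff}$.*

For equal weights, (5) is the familiar formula for sampling without replacement, with $M^\star=\frac{n-b}{b(n-1)}$. For general weights, Lemma 3.2 gives

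$$
\frac{n_{\rm eff}-b}{b(n_{\rm eff}-1)}\le M^\star\le\frac{n-b}{b(n-1)},
$$

and the second inequality is strict for unequal weights. A balanced population is therefore the hardest one. Under (A1), any imbalance makes the variance of FedPad strictly smaller than that of the Rao–Hartley–Cochran scheme on every nonconstant input.

When $b\ll n_{\rm eff}$, the gain over $1/b$ is of lower order. It can reach a factor of order $b$ when a few clients hold most of the data (Section 6).

Condition (A1) cannot be relaxed to $\max_iw_i\le(1+\varepsilon)bc$ for any $b\ge3$ and $\varepsilon>0$ (Remark C.2). Outside Assumption 3.1 we do not determine the exact optimum, but we locate it to within one client.

**Theorem 5.2.** *Let the weights be arbitrary and $1\le b<n$.*

- **Lower bound.** *Every consistent estimator that reads at most $b$ updates in expectation, on every input, has uncentered constant at least $c$. Hence its variance constant is also at least $c$.*
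- **Upper bound.** *There is a sampling with $1\le|\mathcal S|\le b+1$ under which the weights (2) are consistent and satisfy (5) with $c/(1+c)$ in place of $M^\star$.*

Note that $M^\star\le\frac b{b-1}c$. So under (A1), giving up both the hard cap and the sum-to-one property can improve on FedPad by at most a factor $b/(b-1)$.

Finally, set $F=f(x^0)-f^\star$, $\sigma^2=\frac1{|\mathcal D|}\sum_i\sigma_i^2$ and $\beta=B+M^\star(B^2-1)$.

**Theorem 5.3.** *Let $b\ge2$, and suppose that (A1) and Assumption 3.3 hold. If $\eta_g\ge1$ and $\tilde\eta=E\eta_l\eta_g\le1/(8\beta L)$, then Algorithm 1 satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\le\frac{4F}{\tilde\eta R}+4L\tilde\eta M^\star G^2+\frac{16L^2\tilde\eta^2}{\eta_g^2}\Big(G^2+\frac{\sigma^2}{E^2}\Big).
$$

After tuning $\tilde\eta$, the leading term is $O\big(G\sqrt{LFM^\star/R}\big)$. This is FedShuffle's leading term with the optimal sampling constant and a hard cap on the cohort. Our optimality claims concern this per-round constant. They do not cover methods that store client updates or correlate cohorts across rounds.

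## 6 Worked Examples

The values in this section are calculated from the formulas. We report no training experiments.

**Three clients.** Horváth et al. (2022) illustrate the bias of Sum One with dataset sizes $1,2,3$ and $b=2$. Assumption 3.1 holds in this example. The padding $\kappa=6c$ solves $\kappa^3+3\kappa^2=3$, so $\kappa\approx0.879$ examples. FedPad selects $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ with probabilities approximately $0.180$, $0.293$ and $0.527$.

| Consistent scheme | Variance constant |
|---|---|
| Fixed size, $p_i=2w_i$, weights $w_i/p_i$ | $0.500$ |
| Lahiri–Midzuno–Sen with Sum One | $0.362$ |
| Rao–Hartley–Cochran | $0.333$ |
| FedPad | $\mathbf{0.227}$ |

**Proportional sampling can lose a factor of order $b$.** Let $b$ large clients share weight $1-b^{-2}$ equally, and let $N$ small clients share the rest equally.

Any consistent scheme with $p_i=bw_i$ has $\mathbb Ea_i^2\ge w_i^2/p_i=w_i/b$. Taking $\zeta$ to be the indicator of one small client shows that even its uncentered constant is at least $\frac1b-\frac1{b^2N}$.

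For large $N$ we have $\Phi(\max_iw_i/b)\ge\frac{b^2}{b+1}+1>b$, so (A1) holds. Also $\Phi(2/b^2)\le\frac{b^2}{b+2}+\frac12\le b$, so $c\le2/b^2$. FedPad therefore achieves $M^\star\le\frac2{b(b-1)}$.

**Padding is necessary.** Fix $b$, let $w_1=n^{-1/2}$, and let the other weights be equal. Under unpadded Sum One, client 1 receives weight at least $\rho=w_1/(w_1+\frac{b-1}{n-1})$ whenever it is selected. Consistency then gives $\mathbb Ea_1^2\ge\rho w_1$. For every consistent sampling, the variance constant is thus at least $(\rho-w_1)/(1-w_1)$, which tends to $1$ as $n\to\infty$. FedPad stays below $1/b$.

## 7 Conclusion

Cohort-dependent normalization causes bias under uniform sampling, yet it is required for minimum variance under data imbalance. The optimal rule is Sum One with padded dataset sizes, and a matching sampling can be built from two maximum-entropy draws. Two questions remain open: the exact constant outside Assumption 3.1, and the optimum when only some clients are available in each round.

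# Appendix

Write $W=\mathrm{Diag}(w)$ and $C=W-ww^\top$, and let $\mathbf 1$ be the all-ones vector. Then $C\mathbf 1=0$, and $V(\zeta)=\zeta^\top C\zeta$ for scalar updates. A scheme is consistent exactly when $\mathbb Ea=w$. In that case, working coordinate by coordinate, (3) is equivalent to $\mathrm{Cov}(a)\preceq MC$.

## A Technicalities

### A.1 The Padding (Proof of Lemma 3.2)

Apply Jensen's inequality to the convex function $t\mapsto1/(t+c)$ with weights $w_i$, and to the strictly concave function $t\mapsto t/(t+c)$ with equal weights. This gives

$$
\frac1{\|w\|^2+c}\le\sum_i\frac{w_i}{w_i+c}=b\le\frac n{1+nc}.
$$

The bounds on $c$ and the equality case follow.

If $b\|w\|^2\le3/8$, then $bc\ge5/8$. Taking $t=1/c$ gives

$$
\sum_i(1-t\alpha_i)^2=\frac{\|w\|^2}{c^2}=b\,\frac{b\|w\|^2}{(bc)^2}\le\frac{24}{25}\,b .
$$

This proves (A2). It also gives $\max_iw_i\le\|w\|\le\sqrt b\,c\le bc$, which is (A1).

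For equal weights, $bc=1-b/n\ge1/n$, and the minimum in (A2) is zero. ∎

### A.2 Pairwise Independence (Proof of Theorem 4.1)

Since $|T|=|T'|=m$, we have $|I|=m-k$. Thus $|A^+|\in\{m-k,\,m+1\}$ and $|A^-|\in\{m+k,\,m-1\}$. As $k\le m$, the size bounds follow.

By the product form of the maximum-entropy law, the probability of a pair $(T,T')$ depends only on $(I,U)$. Given $(I,U)$, the set $T\setminus I$ is therefore a uniform $k$-subset of $U$, and $T'\setminus I$ is its complement in $U$. So $\Pr[i\in T\mid I,U]$ equals $1$ on $I$, $1/2$ on $U$, and $0$ elsewhere. For $i\ne j$,

$$
\Pr[i\in T,\ j\in T'\mid I,U]=
\begin{cases}
1&i,j\in I,\\
1/2&\text{one lies in }I\text{ and the other in }U,\\
\dfrac k{2(2k-1)}&i,j\in U,\\
0&\text{otherwise.}
\end{cases}
$$

On the other hand, for distinct $i,j\in U$,

$$
\Pr[i\in J\mid I,U]=\frac k{k+1}\cdot\frac{k+1}{2k}=\frac12,
$$

$$
\Pr[i,j\in J\mid I,U]=\frac k{k+1}\cdot\frac{(k+1)k}{2k(2k-1)}=\frac k{2(2k-1)}.
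$$

By inclusion–exclusion, $U\setminus J$ has the same two probabilities. Hence, for $A=A^\pm$,

$$
\Pr[i\in A\mid I,U]=\Pr[i\in T\mid I,U],\qquad \Pr[i,j\in A\mid I,U]=\Pr[i\in T,\ j\in T'\mid I,U].
$$

Taking expectations and using the independence of $T$ and $T'$ gives $p_i$ and $p_ip_j$. ∎

## B FedPad: Variance Analysis (Upper Bounds in Theorems 5.1 and 5.2)

Let $\alpha_S$ denote the vector $\alpha$ with its entries outside $S$ set to zero.

**Lemma B.1 (quadratic tilt).** *Suppose that a nonnegative measure $\nu$ on subsets of $[n]$ satisfies*

$$
\sum_S\nu(S)\,\alpha_S\alpha_S^\top=ww^\top+\gamma W\tag{6}
$$

*for some $\gamma\ge0$. Then $\Pr[\mathcal S=S]=\nu(S)\alpha(S)^2/(1+\gamma)$ is a probability law on nonempty sets. Under this law, $a=\alpha_{\mathcal S}/\alpha(\mathcal S)$ satisfies $\mathbb Ea=w$ and $\mathrm{Cov}(a)=\frac\gamma{1+\gamma}C$.*

*Proof.* Multiplying (6) by $\mathbf 1$ on both sides gives $\sum_S\nu(S)\alpha(S)^2=1+\gamma$. The tilt cancels the normalization of $a$, so

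$$
\mathbb E[aa^\top]=\frac{ww^\top+\gamma W}{1+\gamma}.
$$

Since $a^\top\mathbf 1=1$, we get $\mathbb Ea=\mathbb E[aa^\top]\mathbf 1=w$. Subtracting $ww^\top$ gives the covariance. ∎

**Attainment in Theorem 5.1.** We first construct a measure $\nu$ on $b$-subsets such that

$$
\sum_{S\ni i,j}\nu(S)=\pi_i\pi_j\qquad(i\ne j).\tag{7}
$$

For $b=2$, take $\nu(\{i,j\})=\pi_i\pi_j$.

For $b\ge3$, let $(A,\tilde S)$ be the outcome of steps 1–2 of Algorithm 1. These steps are well defined, because (A1) holds and Theorem 4.1 gives $|A|\ge b$. Put

$$
\nu(S)=\frac b{(b-1)(b+1)^2}\,\mathbb E\big[|A|(|A|-1)\,1_{\tilde S=S}\big].
$$

Given $A$, each pair in $A$ lies in $\tilde S$ with probability $\frac{b(b-1)}{|A|(|A|-1)}$. The left side of (7) is therefore $\frac{b^2}{(b+1)^2}\Pr[i,j\in A]$, which equals $\pi_i\pi_j$ by Theorem 4.1.

Summing (7) over $j\ne i$ gives

$$
(b-1)\sum_{S\ni i}\nu(S)=\pi_i(b-\pi_i).
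$$

Since $\alpha_i\pi_i=w_i$, the matrix on the left of (6) has off-diagonal entries $w_iw_j$ and diagonal entries

$$
\frac{w_i(b\alpha_i-w_i)}{b-1}=w_i^2+\frac{bc}{b-1}\,w_i .
$$

So (6) holds with $\gamma=bc/(b-1)$, for which $\gamma/(1+\gamma)=M^\star$.

It remains to check that Algorithm 1 samples from the law in Lemma B.1. This is immediate for $b=2$. For $b\ge3$, the expression in step 3 is a valid probability, because $|A|\le2(b+1)$ and $\alpha(S)\le1+bc\le2$. One trial outputs $S$ with probability

$$
\frac{b-1}{16b}\,\nu(S)\,\alpha(S)^2 .
$$

This is proportional to the required law. Its total mass is $\frac{b-1}{16b}(1+\gamma)\ge\frac1{32}$. ∎

**Upper bound in Theorem 5.2.** Let $\nu$ be the law of $A^+$ with marginals $\pi$ and $m=b$. It is supported on sets of size at most $b+1$. The matrix in (6) has off-diagonal entries $w_iw_j$ and diagonal entries $\alpha_i^2\pi_i=w_i^2+cw_i$. Apply Lemma B.1 with $\gamma=c$. ∎

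## C Lower Bounds (Remaining Parts of Theorems 5.1 and 5.2)

It suffices to treat scalar updates, since we can restrict the inputs to one coordinate axis and keep that coordinate of the output. For a positive definite matrix $\Sigma$, write $\|u\|_\Sigma^2=u^\top\Sigma u$.

**Lemma C.1 (Gaussian prior).** *Let $g$ be a consistent estimator with finite uncentered constant. Let $\zeta\sim N(0,\Sigma)$, with $\Sigma\succ0$, be independent of the estimator's random seed. For every $\ell\in\mathbb R^n$,*

$$
\mathbb E(g-w^\top\zeta)^2\ \ge\ \mathbb E\Big[\min_{\mathrm{supp}(u)\subseteq\mathcal S}\|u-\ell\|_\Sigma^2\Big]-\|w-\ell\|_\Sigma^2 .
$$

*Proof.* Consistency gives $\mathbb E[g\mid\zeta]=w^\top\zeta$. Hence

$$
\mathbb E(g-\ell^\top\zeta)^2=\mathbb E(g-w^\top\zeta)^2+\|w-\ell\|_\Sigma^2.
$$

Fix a set $S$, and let $u^S$ minimize $\|u-\ell\|_\Sigma$ over vectors supported on $S$. The residual $(\ell-u^S)^\top\zeta$ is a centered Gaussian variable uncorrelated with $(\zeta_i)_{i\in S}$. It is therefore independent of these values and the seed.

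Both $1_{\mathcal S=S}$ and $g\,1_{\mathcal S=S}$ are functions of $(\zeta_i)_{i\in S}$ and the seed. To evaluate them, run the estimator and stop it if it asks for a client outside $S$. Consequently,

$$
\mathbb E\big[(g-\ell^\top\zeta)^2\,1_{\mathcal S=S}\big]\ge\Pr[\mathcal S=S]\,\|u^S-\ell\|_\Sigma^2 .
$$

Summing over $S$ proves the lemma. ∎

Put $s_i=1/\alpha_i$ and $\tau=\sum_iw_is_i^2$. Since $1-\pi_i=cs_i$, we have

$$
\sum_i\pi_i(1-\pi_i)=c\tau.\tag{8}
$$

**Lower bound in Theorem 5.2.** Take $\Sigma=\mathrm{Diag}(s_i^2)$ and $\ell=\alpha$. The minimum in Lemma C.1 is $n-|\mathcal S|$, whose expectation is at least $n-b=\sum_i(1-\pi_i)$. Also $\|w-\alpha\|_\Sigma^2=\sum_i(1-\pi_i)^2$. By (8),

$$
\mathbb E(g-\bar\zeta)^2\ge c\tau=c\;\mathbb E\sum_iw_i\zeta_i^2 .\qquad∎
$$

**Optimality in Theorem 5.1.** Define

$$
Y=b\,\mathrm{Diag}(s_i^2)-ss^\top .
$$

We use three properties of this matrix.

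(i) If $u$ has at most $b$ nonzero entries, then $u^\top Yu\ge0$ by Cauchy–Schwarz. For $u\ne0$, equality holds only if $u$ has exactly $b$ nonzero entries and $s_iu_i$ is constant on them.

(ii) $Y$ is positive definite on $\mathbf 1^\perp$. Indeed, let $t$ attain the minimum in (A2). For $0\ne u\perp\mathbf 1$,

$$
(s^\top u)^2=\Big(\sum_i(1-t\alpha_i)s_iu_i\Big)^2<b\sum_is_i^2u_i^2 .
$$

(iii) By $s^\top w=b$ and (8),

$$
w^\top Yw=b\sum_i\pi_i^2-b^2=-bc\tau,
$$

$$
\mathrm{tr}(YC)=(b-1)\tau-w^\top Yw=(b-1+bc)\tau .
$$

By (ii) and a Schur complement, $\Sigma=Y+z\mathbf 1\mathbf 1^\top$ is positive definite for a sufficiently large $z>0$. Choose $\ell=z\Sigma^{-1}\mathbf 1$. For every $u$,

$$
\|u-\ell\|_\Sigma^2-\|w-\ell\|_\Sigma^2=u^\top Yu+z(\mathbf 1^\top u-1)^2-w^\top Yw .
$$

By (i) and (iii), this is at least $bc\tau$ whenever $u$ has at most $b$ nonzero entries.

Now let a consistent estimator read at most $b$ updates and have a finite variance constant $M$. Lemma C.1 and $C\mathbf 1=0$ give

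$$
bc\tau\le\mathbb E(g-\bar\zeta)^2\le M\,\mathbb EV(\zeta)=M\,\mathrm{tr}(\Sigma C)=M(b-1+bc)\tau .
$$

Thus $M\ge M^\star$. ∎

**Uniqueness in Theorem 5.1.** Let a consistent scheme have constant $M^\star$, and put $D=M^\star C-\mathrm{Cov}(a)\succeq0$. Since $C\mathbf 1=0$, we have $\mathbf 1^\top a=1$ almost surely and $D\mathbf 1=0$. Properties (i)–(iii) give

$$
0\le\mathbb E[a^\top Ya]=w^\top Yw+M^\star\mathrm{tr}(YC)-\mathrm{tr}(YD)=-\mathrm{tr}(YD)\le0 .
$$

Hence $a^\top Ya=0$ almost surely. By (i), $|\mathcal S|=b$ and $a$ is proportional to $\alpha_{\mathcal S}$. This proves (2).

By (ii), we also get $D=0$. In particular,

$$
\mathbb E[a_ia_j]=(1-M^\star)w_iw_j>0\quad(i\ne j),\qquad \mathrm{Var}(a_i)=M^\star w_i(1-w_i).\tag{9}
$$

Suppose in addition that $a_i=w_i/p_i$ on $\mathcal S$. Comparing with (2) gives $p_i/\pi_i=\alpha(\mathcal S)$ for every $i\in\mathcal S$. By (9), every two clients appear together with positive probability, so $p_i/\pi_i$ does not depend on $i$. Both $p$ and $\pi$ sum to $b$, and hence $p=\pi$. Then $\mathrm{Var}(a_i)=cw_i$. Comparing with (9) gives $M^\star(1-w_i)=c$ for all $i$, so all weights are equal. ∎

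**Remark C.2 (sharpness of (A1)).** Let $b\ge3$ and $n=b+1$. Condition (A2) always holds in this case, because its left side equals $n-(\sum_i\alpha_i)^2/\sum_i\alpha_i^2<n-1$.

If a scheme attains $M^\star$, then (2) and (9) show that

$$
\nu(S)=\frac{\Pr[\mathcal S=S]}{(1-M^\star)\,\alpha(S)^2}
$$

satisfies (7). Writing $\nu_k=\nu([n]\setminus\{k\})$, this reads $\pi_i\pi_j=\sum_k\nu_k-\nu_i-\nu_j$. Therefore $\pi_1\pi_2+\pi_3\pi_4=\pi_1\pi_3+\pi_2\pi_4$, that is,

$$
(\pi_1-\pi_4)(\pi_2-\pi_3)=0 .
$$

So no scheme attains $M^\star$ when the weights are distinct. Distinct weights can be arbitrarily close to equal ones, for which $\max_iw_i=bc$.

## D Convergence Analysis (Proof of Theorem 5.3)

The drift estimate follows the approach of Horváth et al. (2022). Condition on $x=x^r$, and let $h=E\eta_l\le\tilde\eta$. For the analysis, run the local epochs on all clients, independently of the cohort.

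Client $i$ takes $K_i=E|\mathcal D_i|$ steps, with iterates $y_{i,k}$ and sample indices $j_k$. Define

$$
\zeta_i=\frac1{K_i}\sum_{k<K_i}\nabla f_{ij_k}(y_{i,k}),\qquad \xi_i=\frac1{K_i}\sum_{k<K_i}\mathbb E\|y_{i,k}-x\|^2 .
$$

Then $x^{r+1}=x-\tilde\eta\sum_ia_i\zeta_i$.

**Drift.** The sum $\sum_{l<k}\nabla f_{ij_l}(x)$ has mean $k\nabla f_i(x)$, and only its last, incomplete epoch is random. If that epoch contains $q$ of the $N=|\mathcal D_i|$ samples, the variance of the sum is at most $\frac{q(N-q)}{N-1}\sigma_i^2\le N\sigma_i^2$ (Mishchenko et al., 2020, Lemma 1). It is zero if $N=1$. By smoothness,

$$
\mathbb E\|y_{i,k}-x\|^2\le2h^2L^2\xi_i+2h^2\Big(\|\nabla f_i(x)\|^2+\frac{\sigma_i^2}{E^2|\mathcal D_i|}\Big).
$$

Average over $k$ and use $2h^2L^2\le1/2$ to bound $\xi_i$. Since $\mathbb E\|\zeta_i-\nabla f_i(x)\|^2\le L^2\xi_i$, we obtain

$$
\mathcal E:=\sum_iw_i\,\mathbb E\|\zeta_i-\nabla f_i(x)\|^2\le4L^2h^2\Big(G^2+B^2\|\nabla f(x)\|^2+\frac{\sigma^2}{E^2}\Big).\tag{10}
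$$

**One round.** Smoothness and (5) give

$$
\mathbb Ef(x^{r+1})\le f(x)-\tilde\eta\,\mathbb E\langle\nabla f(x),\bar\zeta\rangle+\frac{L\tilde\eta^2}2\Big(\mathbb E\|\bar\zeta\|^2+M^\star\,\mathbb EV(\zeta)\Big).
$$

Jensen's inequality gives $\mathbb E\|\bar\zeta-\nabla f(x)\|^2\le\mathcal E$, and Assumption 3.3 gives

$$
\mathbb EV(\zeta)\le2G^2+2(B^2-1)\|\nabla f(x)\|^2+2\mathcal E .
$$

Expand the inner product by $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$. Using $L\tilde\eta\le1/8$ and $M^\star\le1$, we get

$$
\mathbb Ef(x^{r+1})\le f(x)-\frac{\tilde\eta}2\|\nabla f(x)\|^2+\tilde\eta\,\mathcal E+L\tilde\eta^2M^\star\big(G^2+(B^2-1)\|\nabla f(x)\|^2\big).
$$

The step size condition implies $4L^2h^2B^2\le1/16$ and $L\tilde\eta M^\star(B^2-1)\le1/8$. Substituting (10) and $h=\tilde\eta/\eta_g$ yields

$$
\mathbb Ef(x^{r+1})\le f(x)-\frac{\tilde\eta}4\|\nabla f(x)\|^2+L\tilde\eta^2M^\star G^2+\frac{4L^2\tilde\eta^3}{\eta_g^2}\Big(G^2+\frac{\sigma^2}{E^2}\Big).
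$$

Take full expectations, sum over the rounds, and divide by $\tilde\eta R/4$. ∎

## E Sum One without Padding (Proof of Proposition 4.2)

Given a sampling on nonempty sets, let $\nu$ be the probability law proportional to $\Pr[\mathcal S=S]/w(S)$. This correspondence is invertible and preserves the support. Moreover, $\mathbb Ea_i$ is proportional to $w_i\sum_{S\ni i}\nu(S)$. The sampling therefore repairs the method exactly when the marginals of $\nu$ are proportional to $1/h_i$.

If every cohort has size $b$, these marginals must equal $bh_i^{-1}/\sum_jh_j^{-1}$. They are all at most one exactly when the stated inequality holds. In that case, the maximum-entropy sampling provides such a $\nu$.

For the second claim, let $\nu_0$ be the law of independent sampling with probabilities $q_i=\theta/|\mathcal D_i|$. The proposed rule selects $S$ with probability

$$
\frac1n\sum_{i\in S}\frac{\nu_0(S)}{q_i}=\frac{|\mathcal D|}{n\theta}\,w(S)\,\nu_0(S).
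$$

Thus $\nu$ is $\nu_0$ conditioned on the set being nonempty. Its marginals are proportional to $1/|\mathcal D_i|$, as required. ∎
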